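# Selectivity Estimation for SQL Joins of Any Size Through Weighted Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling schemes that guarantee accurate selectivity estimates for a whole class of SQL queries need a sample polynomial in the number $u$ of joined tables. We show that the right dependence on $u$ is logarithmic for conjunctive queries with the operators $<,\le,=,\ge,>$. Every table with $m$ columns and $N$ tuples has a weighted sample of $O(m\varepsilon^{-2}\log(2\min\{u,N\}))$ tuples, determined by that table alone. Running any such query on these samples gives its selectivity within $\pm\varepsilon$. The join graph and the number of clauses are arbitrary, and self-joins are allowed. In particular, $O(m\varepsilon^{-2}\log N)$ tuples per table serve joins of all sizes at once. We prove a matching lower bound whenever $m\ge\varepsilon^{-\alpha}$, for any fixed $\alpha>0$. The main idea is that a sample should preserve, in relative terms, the fraction of tuples that a selection *rejects*: errors of this kind do not accumulate across a join. We also give a near-linear-time construction that loses only logarithmic factors and supports relative error guarantees.

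## 1 Introduction

A query optimizer needs the selectivities of many queries that are not known in advance. Riondato, Akdere, Çetintemel, Zdonik and Upfal [21] proposed to obtain all of them from one stored sample, whose size is set by the VC-dimension of the class of queries. For queries on $u$ tables, with $m$ columns and $b$ selection clauses per table, their method stores $\tilde O(u^2mb/\varepsilon^2)$ tuples of each table. It numbers the sampled tuples and counts only those join results whose tuples all have the same number. Their experiments also test a "practitioner" estimate that counts every combination of sampled tuples. It performs well, but they give no guarantee for it.

We ask a question suggested by this comparison: *if all combinations are counted, and tuples may carry weights, must the sample of a table grow with the number of tables it will be joined to?*

There are good reasons to expect polynomial growth. Each table contributes its own error, and the VC-dimension can be quadratic in $u$ once cyclic joins are allowed. Nevertheless, for conjunctive queries with the operators $<,\le,=,\ge,>$, the growth is logarithmic, and it stops when $u$ reaches the size of the table. The following bounds are for additive error $\varepsilon$, $u\ge2$, and constant failure probability.

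| Sample (all combinations counted) | Tuples per table |
|---|---|
| Uniform, previous bound [6, 13] | $O(u^2m/\varepsilon^2)$ |
| Uniform (Corollary 1) | $O(um\log u/\varepsilon^2)$ |
| Any unweighted sample (Lemma 7) | $\Omega(u/\varepsilon)$ |
| Weighted (Theorem 2) | $O(m\log u/\varepsilon^2)$ |
| Any weighted sample, if $m\ge\varepsilon^{-\alpha}$ (Theorem 4) | $\Omega_\alpha(m\log u/\varepsilon^2)$ |

The upper bound comes from a characterization that holds for each individual table. Up to a constant factor in $\varepsilon$, a sample is accurate in all $u$-way joins if and only if it estimates the fraction $\rho$ of tuples rejected by each selection within $\varepsilon(\rho+1/u)$. Samples with this property can be built separately and combined freely.

The results have two restrictions. As in [21], the guarantees are additive, or relative above a selectivity threshold, so they say little about extremely selective joins. Also, the queries of [21] may use $\ne$ and OR. We show that unrestricted use of either forces linear growth in $u$. When only some tables use them, the extra cost is nearly linear in the number of those tables.

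**Outline.** Section 2 discusses earlier work and Section 3 gives the definitions and tools. Section 4 proves the upper bounds. Section 5 presents the fast construction, and Section 6 proves the lower bounds.

## 2 Related Work

Estimating a join from the Cartesian product of samples is a classical idea. Haas et al. [12] analyzed it for a single query. Riondato et al. [21] obtained guarantees that hold for a class of queries simultaneously, using a uniform sample of the Cartesian product of the tables. Coresets for relational data [7] summarize the output of one given join, whereas our samples are built before the join or the other tables are known.

Products of empirical distributions have been studied in learning theory. Cai and Daskalakis [6] replace the factors one at a time and add up the errors. This argument gives the first line of the table, in the form stated by Holzman, Moran and Shlimovich [13]. It needs additive error $\varepsilon/u$ on each table, and hence $\Omega(u/\varepsilon)$ tuples even with weights. Guo et al. [11] obtain bounds nearly linear in $u$ for small domains and for strongly monotone problems. We know of no earlier bound for our queries that is sublinear in $u$ and independent of the table sizes.

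Relative approximation on a single table is well developed. For one column it is the subject of relative-error quantile summaries [8]. For a union-closed family of VC-dimension $d$ on $N$ points, Brakensiek and Guruswami [5] give multiplicative approximations of size $O(d\log^6N/\varepsilon^2)$. Lovett, Meka and Wang [16] improve this to $d\varepsilon^{-2}\log N\cdot\mathrm{poly}(\log(d/\varepsilon),\log\log N)$. Our Lemma 2 is a tool of this kind, which we prove in the form we need. Its proof borrows the use of random unions from [5, 10], repeated fractional coloring as in Reis and Rothvoss [20], and optimization in a random direction from Eldan and Singh [9]. The layering in Section 5 refines the peeling in the simple sparsifier of [5].

Our contribution concerns what happens to such approximations under joins. The analysis uses a derivative formula of Margulis–Russo type [17, 22]. It also uses the counting argument behind the bound on the average sensitivity of $k$-CNF formulas [3], and the random-order argument of Paturi, Pudlák and Zane [19]. The lower bound combines geometrically decreasing scales, as in [16], with disjoint dense gadgets, as in lower bounds for cut sparsifiers [1].

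## 3 Preliminaries

A table $T$ is a nonempty finite set of tuples with $m$ totally ordered columns. Distinct tuples may have equal values. We write $P_T$, or simply $P$, for the uniform distribution on $T$, and $\log$ for the base-2 logarithm.

**Definition 1.** A *conjunctive query* $q$ of *arity* $k$ consists of a list of tables $T_1,\dots,T_v$, called its *occurrences*, and a finite set of clauses. A table may occur several times. A clause is a condition on $x\in T_1\times\dots\times T_v$ that involves between one and $k$ of the coordinates. The *selectivity* $\sigma(q)$ is the fraction of points $x$ that satisfy all clauses.

A *comparison query* has only clauses of the forms
$$x_i.A\ \mathrm{op}\ a\qquad\text{and}\qquad x_i.A\ \mathrm{op}\ x_j.B\quad(i\ne j),$$
where $A,B$ are columns, $a$ is a constant, and $\mathrm{op}\in\{<,\le,=,\ge,>\}$. Its arity is 2. We denote by $\mathcal C_u$ the class of comparison queries with at most $u$ occurrences.

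**Definition 2.** A *weighted sample* of $T$ is a probability distribution $w$ on $T$. Its *size* is the size of its support. Given samples $w_i$ of the $T_i$, the *estimate* of $\sigma(q)$ is
$$\hat\sigma(q)=\sum_{x\text{ satisfies }q}\ \prod_{i=1}^v w_i(x_i).$$

Thus one runs the query on the samples and sums the products of the weights. All occurrences of a table use the same sample.

**Definition 3.** The *rejected set* $V_i(x)$ consists of the tuples $t\in T_i$ such that some clause involving occurrence $i$ fails when $x_i$ is replaced by $t$. It does not depend on $x_i$.

A *tail* of $T$ is a set $\{t:t.A\ \mathrm{op}\ a\}$ with $\mathrm{op}\in\{<,\le,\ge,>\}$. Let $R_T$ be the family of all unions of tails, including $\emptyset$ and $T$. The rejected sets of a comparison query belong to the families $R_{T_i}$. Conversely, each member of $R_T$ is the rejected set of a selection on $T$.

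### 3.1 VC-Dimension

The VC-dimension of a family $R$ of subsets of $T$ is the largest size of a set $S$ that is *shattered*, meaning that every subset of $S$ equals $S\cap V$ for some $V\in R$.

**Definition 4.** A weighted sample $w$ is a *$(\lambda,p)$-approximation* for $R$ if
$$|w(V)-P(V)|\le\lambda\,(P(V)+p)\qquad\text{for all }V\in R.$$

We use the following known results. The $g_t$ are independent uniform signs, and $c_0,c_1$ are absolute constants.

**Theorem 1.** *Let $R$ have VC-dimension at most $d$, where $d\ge1$.*

1. *([15]) Let $0<\lambda,p,\delta\le1$. The empirical distribution of at least $\frac{c_1}{\lambda^2p}\left(d\log\frac2p+\log\frac1\delta\right)$ independent uniform draws is a $(\lambda,p)$-approximation for $R$ with probability at least $1-\delta$.*
2. *([4, Ch. 13]) For $S\subseteq T$, $\ \mathbb E\max_{V\in R}\sum_{t\in V\cap S}g_t\le c_0\sqrt{d|S|}$.*
3. *(Contraction [14, Ch. 4]) If $H\subset\mathbb R^S$ is bounded and $\psi$ is $K$-Lipschitz, then $\mathbb E\sup_{h\in H}\sum_tg_t\psi(h_t)\le K\,\mathbb E\sup_{h\in H}\sum_tg_th_t$.*
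4. *([2]; see [18, Ch. 9]) A polynomial $Y$ of degree at most $s$ in the $g_t$ satisfies $\mathbb EY^4\le9^s(\mathbb EY^2)^2$. By Hölder's inequality, $\mathbb E|Y|\ge3^{-s}(\mathbb EY^2)^{1/2}$.*

## 4 The Sample Size of Classes of Queries

We first construct small approximations for the rejected sets of one table. We then show how they behave under joins, and combine the two steps.

### 4.1 Select Queries

**Lemma 1.** *The family $R_T$ has VC-dimension at most $2m$.*

*Proof.* Let $S$ be shattered. For each $t\in S$, some union of tails meets $S$ exactly in $\{t\}$, and hence so does a single tail. The tails form $2m$ chains under inclusion, and one chain cannot isolate two different points. ∎

Because $R_T$ is closed under unions, weights remove the factor $1/p$ from Theorem 1(1).

**Lemma 2.** *Let $R$ be closed under unions, contain $\emptyset$ and $T$, and have VC-dimension at most $d$. For $0<\lambda,p\le1$, it has a $(\lambda,p)$-approximation of size $O(d\lambda^{-2}\log(2/p))$.*

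*Proof.* Put $L=\log(2/p)$. Let $w$ be any weighted sample, with support $S$ of size $n$, and suppose that
$$\eta:=1920\,c_0\sqrt{dL/n}\le1/4.$$
We find a sample $w'$ of size at most $7n/8$ with
$$|w'(V)-w(V)|\le6\eta\,(w(V)+p)\qquad\text{for all }V\in R.\tag{1}$$

*A linear program.* For $g\in\{\pm1\}^S$, let $x$ maximize $\sum_tg_tx_t$ over the symmetric polytope
$$x\in[-1,1]^S,\qquad\Big|\sum_{t\in V\cap S}w(t)x_t\Big|\le\eta\,(w(V)+p)\quad(V\in R).$$
Let $F=\{t:|x_t|=1\}$. The optimum is at most $n$. Duality and complementary slackness give multipliers $a_V^+,a_V^-\ge0$ such that, with $y_t^\pm=\sum_{V\ni t}a_V^\pm$,
$$\eta\sum_V(a_V^++a_V^-)(w(V)+p)\le n,\qquad g_t=w(t)(y_t^+-y_t^-)\quad(t\notin F).\tag{2}$$
We show that $|F|\ge n/4$ for some $g$.

Round $w(t)$ up to the least number $\bar w(t)$ of the form $2^jp/n$, $j\ge0$. Let $S_j$ be the set of $t\in S$ with exponent $j$, and put
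$$z_t^\pm=\eta\,\bar w(t)\,y_t^\pm/16,\qquad f_t^\pm=1-e^{-z_t^\pm}.$$
Since $\bar w(V\cap S)\le2(w(V)+p)$, the inequality in (2) gives $\sum_t(z_t^++z_t^-)\le n/8$. So at most $n/8$ tuples have $z_t^++z_t^->1$. For any other $t\notin F$, the equality in (2) gives $g_t(z_t^+-z_t^-)\ge\eta/16$, and the mean value theorem gives $g_t(f_t^+-f_t^-)\ge\eta/48$. Let $\psi(s)$ be $48s/\eta$ truncated to $[-1,1]$. Then
$$\sum_{t\in S}g_t\,\psi(f_t^+-f_t^-)\ge n-2(|F|+n/8).\tag{3}$$

*Random unions.* Fix $j$ and a sign. Select each $V\in R$ independently with probability $1-\exp(-\eta2^jp\,a_V^\pm/(16n))$. The union of the selected sets lies in $R$ and contains $t\in S_j$ with probability $f_t^\pm$. Hence $f^\pm$ agrees on $S_j$ with a member of the convex hull $H$ of the indicator functions of $R$. The left side of (3) is therefore at most
$$Z(g)=\sum_j\ \sup_{h,h'\in H}\ \sum_{t\in S_j}g_t\,\psi(h_t-h'_t).$$
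By Theorem 1(2) and 1(3), $\mathbb EZ\le(96c_0/\eta)\sum_j\sqrt{d|S_j|}$.

Let $J=\lceil L\rceil$. For $i\ge0$, each tuple in $S_{J+i}$ has weight more than $2^i/n$, so $|S_{J+i}|\le2^{-i}n$. Applying Cauchy–Schwarz to the first $J$ classes,
$$\sum_j\sqrt{|S_j|}\le\sqrt{Jn}+\sqrt n\sum_{i\ge0}2^{-i/2}\le5\sqrt{Ln}.$$
Thus $\mathbb EZ\le n/4$. For a $g$ with $Z(g)\le n/4$, inequality (3) gives $|F|\ge n/4$.

*Reducing the support.* Replacing $x$ by $-x$ if necessary, at least $n/8$ coordinates equal $-1$. The weights $w(t)(1+x_t)$ change the mass of each $V$ by at most $\eta(w(V)+p)$. Their total is within $2\eta\le1/2$ of 1, because $T\in R$. Normalizing them gives $w'$ satisfying (1).

Start from $w=P$ and repeat this step while $n>CdL/\lambda^2$. The successive values of $\eta$ grow by a factor of at least $\sqrt{8/7}$. For a large constant $C$, their sum is therefore at most $\lambda/12$. By (1), the final value of $w(V)+p$ is between $1-\lambda/2$ and $e^{\lambda/2}\le1+\lambda$ times $P(V)+p$. ∎

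### 4.2 Join Queries

The next lemma is the central step. The additive parts of the errors accumulate over the occurrences, but the relative parts are paid for only $k$ times.

**Lemma 3.** *Let $q$ have arity $k$ and occurrences $T_1,\dots,T_v$, and let $0<\lambda<1$. Suppose each $w_i$ is a $(\lambda,p_i)$-approximation for the rejected sets at occurrence $i$. Then*
$$|\hat\sigma(q)-\sigma(q)|\le\frac{\lambda}{1-\lambda}\Big(k+\sum_{i=1}^vp_i\Big).$$

*Proof.* Write $P_i=P_{T_i}$ and $\Delta_i=w_i-P_i$. For $\theta\in[0,1]$, let $\mu_i=P_i+\theta\Delta_i$, and draw $x$ from $\mu=\mu_1\times\dots\times\mu_v$. Let $f(\theta)$ be the probability that $x$ satisfies $q$. This is a polynomial with $f(0)=\sigma(q)$ and $f(1)=\hat\sigma(q)$.

Let $I_i(x)$ indicate that all clauses *not* involving $i$ hold, and put $\rho_i(x)=\mu_i(V_i(x))$. Neither depends on $x_i$. The point $x$ satisfies $q$ exactly when $I_i(x)=1$ and $x_i\notin V_i(x)$. Since $\Delta_i(T_i)=0$, the product rule gives
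$$f'(\theta)=-\sum_i\mathbb E\big[I_i\,\Delta_i(V_i)\big].\tag{4}$$
We have $P_i(V_i)\le\rho_i+|\Delta_i(V_i)|$, so the hypothesis implies
$$|\Delta_i(V_i)|\le\frac{\lambda}{1-\lambda}(\rho_i+p_i).\tag{5}$$

Now $\mathbb E[I_i\rho_i]$ is the probability of the event that $x$ violates some clause and every violated clause involves $i$. A violated clause involves at most $k$ occurrences, so each $x$ belongs to at most $k$ of these events. Therefore
$$\sum_i\mathbb E[I_i\rho_i]\le k.\tag{6}$$
Substitute (5) and (6) into (4), and integrate over $\theta$. ∎

The hypothesis is also necessary, for every table.

**Lemma 4.** *Let $\varepsilon\le1/4$. If a sample $w$ of $T$ estimates every query in $\mathcal C_u$ on the single table $T$ within $\varepsilon$, then $w$ is a $(16\varepsilon,1/u)$-approximation for $R_T$.*

*Proof.* Let $V\in R_T$ and $\rho=P(V)$. If $\rho>1/2$, the selection that rejects $V$ gives $|w(V)-\rho|\le\varepsilon\le2\varepsilon\rho$.

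Otherwise, let $v\le u$ be the largest integer with $v\rho\le1/2$, so that $1/v\le\max\{1/u,4\rho\}$. Apply the same selection to $v$ occurrences of $T$. The selectivity is $(1-\rho)^v\ge1/2$, so the estimate $(1-w(V))^v$ is at least $1/4$. The derivative of $z^{1/v}$ is at most $4/v$ on $[1/4,1]$. Hence $|w(V)-\rho|\le4\varepsilon/v$. ∎

If the samples are also accurate on small *accepted* sets, the error decreases with the selectivity of the join.

**Lemma 5.** *Let $q$ have arity $k$ and at most $u$ occurrences, and let $0<\lambda\le1/2$. Suppose that every rejected set $V$ at every occurrence $i$ satisfies*
$$|w_i(V)-P_i(V)|\le\min\Big\{\lambda\big(P_i(V)+1/u\big),\ \lambda\sqrt{1-P_i(V)}+\lambda^2\Big\}.\tag{7}$$
*Then, with $\gamma=6(k+1)\lambda\sqrt{\ln(e/\lambda^2)}$,*
$$|\hat\sigma(q)-\sigma(q)|\le2\gamma\sqrt{\sigma(q)}+3\gamma^2.$$

*Proof.* Keep the notation of Lemma 3, and let $1_q$ indicate that $x$ satisfies $q$. We first show that
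$$\mathbb E\Big[1_q\sum_i\rho_i\Big]\le kf\ln(1/f),\tag{8}$$
where the right side is 0 if $f=0$.

Assume $f>0$ and fix an order of the occurrences. Let $U_i(x)\subseteq V_i(x)$ be the set rejected by those clauses in which $i$ comes last. Draw the $x_i$ in order, each from $\mu_i$ conditioned to avoid $U_i$, and stop if this is impossible. A satisfying $x$ with $\mu(x)>0$ is produced with probability $\mu(x)/\prod_i(1-\mu_i(U_i))$. These probabilities sum to at most 1, so
$$\mathbb E\Big[1_q\exp\sum_i\mu_i(U_i)\Big]\le1.$$
For a uniformly random order, each $t\in V_i(x)$ belongs to $U_i(x)$ with probability at least $1/k$. Jensen's inequality, applied over the order and over $x$ conditioned on satisfying $q$, gives (8).

Next, put $D_i=|\Delta_i(V_i)|$. By (5), $D_i\le2\lambda(\rho_i+1/u)$. The second bound in (7) gives $D_i\le\lambda\sqrt{1-\rho_i+D_i}+\lambda^2$. Since $\lambda\sqrt{D_i}\le(D_i+\lambda^2)/2$, it follows that $D_i\le3\lambda(\sqrt{1-\rho_i}+\lambda)$. Using the former estimate when $\rho_i\le1/2$ and the latter otherwise,
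$$D_i\le6\lambda\big(\sqrt{1-\rho_i}+\lambda\big)(\rho_i+1/u).$$
By (6) and (8),
$$\sum_i\mathbb E[I_i(\rho_i+1/u)]\le k+1,$$
$$\sum_i\mathbb E[I_i(1-\rho_i)(\rho_i+1/u)]=\mathbb E\Big[1_q\sum_i(\rho_i+1/u)\Big]\le kf\ln(e/f).$$
Applying Cauchy–Schwarz in (4) now yields
$$|f'|\le6(k+1)\lambda\Big(\sqrt{f\ln(e/f)}+\lambda\Big)\le2\gamma\sqrt{f+\lambda^2}.$$
The last step uses $f\ln(e/f)\le(f+\lambda^2)\ln(e/\lambda^2)$. Thus $\sqrt{f+\lambda^2}$ changes by at most $\gamma$ on $[0,1]$. Squaring and using $\lambda\le\gamma$ completes the proof. ∎

### 4.3 General Queries

We can now prove the main upper bound.

**Theorem 2.** *Let $0<\varepsilon\le1$, $k\ge1$ and $1\le u\le\infty$. Suppose each table $T$ comes with a union-closed family that contains $\emptyset$ and $T$ and has VC-dimension $d_T$. Then $T$ has a weighted sample of size*
$$O\big(k^2d_T\,\varepsilon^{-2}\log(2\min\{u,|T|\})\big),$$
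*independent of the other tables, with the following property. Every query of arity $k$ with at most $u$ occurrences, whose rejected sets lie in the given families, satisfies $|\hat\sigma(q)-\sigma(q)|\le\varepsilon$.*

*In particular, $O\big(m\varepsilon^{-2}\log(2\min\{u,|T|\})\big)$ tuples of each table suffice for all of $\mathcal C_u$.*

*Proof.* Put $\lambda=\varepsilon/(k+2)$. Apply Lemma 2 with parameters $\lambda/2$ and $p=1/\min\{u,|T|\}$. A nonempty set has $P(V)\ge1/|T|$, and the empty set has no error. So the sample is a $(\lambda,1/u)$-approximation. Lemma 3 bounds the error by $(k+1)\lambda/(1-\lambda)\le\varepsilon$. For $\mathcal C_u$, take $k=2$ and use Lemma 1. ∎

The samples built for $\mathcal C_u$ also handle band conditions $|x_i.A-x_j.B|\le a$, whose rejected sets are again unions of tails.

Lemma 3 also gives a guarantee for the practitioner estimate of [21].

**Corollary 1.** *Draw $O\big(u\varepsilon^{-2}(m\log(2u)+\log(K/\delta))\big)$ uniform tuples from each of $K$ tables. With probability at least $1-\delta$, every query in $\mathcal C_u$ is estimated within $\varepsilon$.*

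*Proof.* Apply Theorem 1(1) to each $R_T$ with $\lambda=\varepsilon/4$, $p=1/u$ and failure probability $\delta/K$. Then apply Lemma 3. ∎

## 5 Estimating Query Selectivity

The linear programs of Lemma 2 may have $|T|^{\Theta(m)}$ constraints. For comparison queries, a stratified sample achieves nearly the same size.

### 5.1 Building the sample

The following procedure favors tuples that are extreme in some column. On a table with $N$ tuples it takes $O(mN\log N)$ time.

**Algorithm 1:** `TailSample`$(T,u,n)$

1. Sort $T$ by each column, in increasing and in decreasing order, breaking ties arbitrarily.
2. Let these $2m$ orders take turns cyclically. On its turn, an order appends to a common list its first tuple that is not yet listed. Continue until all tuples are listed.
3. Put $n_0=2m\lceil N/(2mu)\rceil$. Stratum $H_0$ consists of the tuples in the first $n_0$ positions. For $\ell\ge1$, stratum $H_\ell$ consists of the tuples in positions $(2^{\ell-1}n_0,2^\ell n_0]$.
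4. If $|H_\ell|\le n$, keep all its tuples, each with weight $1/N$. Otherwise make $n$ independent uniform draws from $H_\ell$, each with weight $|H_\ell|/(nN)$.

There are at most $1+\lceil\log u\rceil$ nonempty strata, so the sample has size $O(n\log(2u))$.

**Lemma 6.** *Let $0<\lambda,\delta\le1/2$ and, for a sufficiently large constant $C$, let*
$$n\ge\frac{Cm}{\lambda^2}\Big(\log^2(2m)+\log\frac{\log(2u)}{\lambda\delta}\Big).$$
*With probability at least $1-\delta$, the output of Algorithm 1 satisfies (7) for all $V\in R_T$.*

*Proof.* Write $V=A_1\cup\dots\cup A_{2m}$, where $A_j$ is a prefix of the $j$th order. Let $s_\ell$ be the number of these prefixes that meet $H_\ell$. We claim that
$$\sum_{\ell\ge1}\frac{s_\ell}{2m}|H_\ell|\le2|V|.\tag{9}$$
Suppose the last stratum met by $A_j$ is $H_r$, with $r\ge1$. Order $j$ had $2^{r-1}n_0/(2m)$ turns before that stratum began. On each of them it listed a tuple of $A_j$, since $A_j$ was not yet exhausted. The contribution of $j$ to the left side of (9) is at most $2^rn_0/(2m)$, which is twice this number of turns. Different turns list different tuples, so (9) follows.

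Next, unions of $s$ prefixes have VC-dimension $O(s\log(4m/s))$. Indeed, for a fixed choice of $s$ orders the dimension is at most $s$, as in Lemma 1. By Sauer's lemma, shattering $d\ge s$ points therefore requires $2^d\le\binom{2m}{s}(ed/s)^s$, which gives the bound.

By Theorem 1(1) and a union bound, with probability at least $1-\delta$ the draws in each sampled stratum form, within that stratum:

* a $(\lambda/3,\,s/(2m))$-approximation for unions of $s$ prefixes, for every $1\le s\le2m$;
* a $(\lambda/(4\sqrt\beta),\,\beta)$-approximation for the complements of members of $R_T$, for every power of two $\beta\in[\lambda^2,1]$.

If $H_0$ is sampled, then $n_0>n\ge4m$, and so $|H_0|\le2N/u$. The first property and (9) give
$$N|w(V)-P(V)|\le\frac\lambda3\sum_{\ell\text{ sampled}}\Big(|V\cap H_\ell|+\frac{s_\ell}{2m}|H_\ell|\Big)\le\lambda\,(|V|+N/u).$$

For the other bound in (7), let $\tau_\ell$ be the fraction of $H_\ell$ outside $V$. Use the second property with the least $\beta\ge\max\{\tau_\ell,\lambda^2\}$. The error within the stratum is at most $\lambda\sqrt\beta/2\le\lambda\sqrt{\tau_\ell}+\lambda^2$. Average with weights $|H_\ell|/N$ and use the concavity of the square root. ∎

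### 5.2 Using the sample

**Theorem 3.** *Let $0<\varepsilon,p\le1$. On a database of $K$ tables, Algorithm 1 achieves either of the following guarantees for all $q\in\mathcal C_u$ simultaneously, with probability at least $1-\delta$:*

1. *$|\hat\sigma(q)-\sigma(q)|\le\varepsilon$, with $\tilde O(m\log(2u)/\varepsilon^2)$ tuples per table;*
2. *$|\hat\sigma(q)-\sigma(q)|\le\varepsilon(\sigma(q)+p)$, with $\tilde O(m\log(2u)/(\varepsilon^2p))$ tuples per table.*

*The hidden factors are polylogarithmic in $m$, $1/\varepsilon$, $K/\delta$, $\log(2u)$ and, in part 2, $1/p$.*

*Proof.* Use Lemma 6 with failure probability $\delta/K$. For part 1, take $\lambda=\varepsilon/4$ in Lemma 3. For part 2, choose $\lambda$ so that $\gamma\le\varepsilon\sqrt p/3$ in Lemma 5. This is possible with $\lambda^{-2}=O\big(\varepsilon^{-2}p^{-1}\log(2/(\varepsilon p))\big)$. Then $2\gamma\sqrt\sigma+3\gamma^2\le\varepsilon(\sigma+p)$. ∎

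Other predicates can be added at a cost that depends on how many occurrences use them.

**Corollary 2.** *Allow the queries of $\mathcal C_u$ further clauses of arity 2, which together involve at most $h$ occurrences. Suppose the rejected sets at these occurrences lie in fixed families of VC-dimension at most $d$. Then Algorithm 1 achieves additive error $\varepsilon$ with $\tilde O\big((m+hd\log(2h))\,\varepsilon^{-2}\log(2u)\big)$ tuples per table.*

*Proof.* Take $\lambda=\varepsilon/6$ in Lemma 6. Increase $n$ until, by Theorem 1(1), the draws in every stratum also form a $(\lambda,1/h)$-approximation for the additional family. This property survives averaging over the strata. Lemma 3 now applies with $\sum_ip_i\le2$. ∎

For example, suppose the further clauses use $\ne$ and OR, with at most $b$ comparisons involving each occurrence. A rejected set is then the union of a member of $R_T$ and the output of a selection with $O(b)$ comparisons. The bound of [21, Sect. 4.1] gives $d=O(mb\log(2mb))$.

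## 6 Lower Bounds

We show that Theorem 2 is optimal for $\mathcal C_u$, even if there are no self-joins and the samples are chosen jointly.

**Theorem 4.** *For every integer $r\ge1$ there is $c>0$ with the following property. For all $m,u\ge1$ and $0<\varepsilon\le c$, there is a database of $u$ tables, each with $m$ columns and at most $4um/\varepsilon^2$ tuples, on which any weighted samples that estimate all self-join-free queries in $\mathcal C_u$ within $\varepsilon$ have average size at least*
$$c\,m\,\min\{m^{r-1},\varepsilon^{-2}\}\,\log(2u).$$

Taking $r=1$ shows that $\Omega(m\log(2u))$ tuples are needed for every $m$. Taking $r\ge1+2/\alpha$ gives $\Omega_\alpha(m\varepsilon^{-2}\log(2u))$ when $m\ge\varepsilon^{-\alpha}$. When $u\ge m/\varepsilon^2$, the tables have $\log|T|=O(\log u)$, so the factor $\log|T|$ for joins of unbounded size is also optimal.

*Proof.* If $m<r$, the claim follows from the case $r=1$ after decreasing $c$. So assume $m\ge r$ and $\varepsilon\le6^{-r-1}/9$. Let $D\le m/r$ be the largest positive integer such that
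$$\kappa:=6^{-r-1}D^{-(r-1)/2}\ge9\varepsilon.$$
Put $G=\lfloor m/(rD)\rfloor$, $E=[G]\times[D]^r$ and $L=\max\{1,\lfloor\log u\rfloor-1\}$. By the maximality of $D$,
$$|E|=\Omega_r\big(m\min\{m^{r-1},\varepsilon^{-2}\}\big).$$
Also $|E|\le m/\varepsilon^2$. We show that the average sample size is at least $L|E|/4$.

*The database.* Index $GrD$ of the columns by $[G]\times[r]\times[D]$. An element $e=(j,i_1,\dots,i_r)$ of $E$ *uses* the $r$ columns $(j,h,i_h)$, $h\in[r]$. For a *level* $\ell\in[L]$, a tuple of *type* $(\ell,e)$ has value $\ell$ in the columns used by $e$ and 0 elsewhere.

The table $T$ contains $2^{L-\ell}$ tuples of each type $(\ell,e)$, and enough all-zero tuples to make $|T|=2^{L+1}|E|$. Each type at level $\ell$ has mass $\pi_\ell=2^{-\ell-1}/|E|$. The levels from $\ell$ upward have total mass at most $2^{-\ell}$. The database consists of $u$ copies of $T$.

*One table.* Call a sample $w$ *deficient at $\ell$* if it misses at least half of the types at that level. We claim that there is then $V\in R_T$ with
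$$P(V)\le2^{-\ell},\qquad|w(V)-P(V)|\ge\kappa2^{-\ell}.\tag{10}$$
Let $\Delta(e)$ be the $w$-mass of type $(\ell,e)$ minus $\pi_\ell$. For an assignment $\xi$ of signs to the columns, put
$$B(\xi)=\sum_{e=(j,i_1,\dots,i_r)}\Delta(e)\prod_{h=1}^r\xi_{j,h,i_h}.$$
Let $n_{j,i}\le D^{r-1}$ count the missed types whose first two indices are $j,i$. Choose the signs with $h\ge2$ at random, and then choose those with $h=1$ to maximize $B$. The coefficient of $\xi_{j,1,i}$ is a polynomial of degree at most $r-1$ in the random signs, with second moment at least $\pi_\ell^2n_{j,i}$. By Theorem 1(4), some $\xi$ satisfies
$$B(\xi)\ge3^{1-r}\pi_\ell\sum_{j,i}\sqrt{n_{j,i}}\ge3^{1-r}\pi_\ell\,\frac{|E|}{2D^{(r-1)/2}}=3^{1-r}2^{-\ell-2}D^{-(r-1)/2}.$$

For a set $A$ of columns, let $V(s,A)\in R_T$ consist of the tuples with a value at least $s$ in some column of $A$. Let $M$ be the maximum of $|w(V)-P(V)|$ over these sets with $s\in\{\ell,\ell+1\}$. The difference $V(\ell,A)\setminus V(\ell+1,A)$ consists of the types at level $\ell$ that use a column of $A$. So the sum of $\Delta(e)$ over the elements that use a column of $A$ is at most $2M$ in absolute value. Comparing with the set of all columns, the sum over the elements that avoid $A$ is at most $4M$ in absolute value.

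Partition $E$ by the sign pattern $(\xi_{j,h,i_h})_{h\in[r]}$. Each of the $2^r$ parts consists of the elements that avoid some set of columns. Hence $B(\xi)\le2^{r+2}M$, and
$$M\ge\tfrac3{16}\,6^{-r}D^{-(r-1)/2}2^{-\ell}\ge\kappa2^{-\ell}.$$
This proves (10).

*Many tables.* Suppose the average sample size is less than $L|E|/4$. Then at some level $\ell$, at least $u/2$ samples are deficient. For at least $\lceil u/4\rceil$ of them, the errors in (10) have the same sign. Choose $v=2^{\ell-1}\le\lceil u/4\rceil$ of these tables. Let $q$ be the Cartesian product of the selections that reject the corresponding sets $V_i$. Then
$$\sigma(q)=\prod_i(1-P(V_i))\ge\frac12,\qquad\frac{\hat\sigma(q)}{\sigma(q)}=\prod_i\frac{1-w_i(V_i)}{1-P(V_i)}.$$
The ratio is either at least $(1+\kappa2^{-\ell})^v\ge1+\kappa/2$ or at most $(1-\kappa2^{-\ell})^v\le1-\kappa/4$. In both cases the error is at least $\kappa/8>\varepsilon$. ∎

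Finally, we show that both the weights and the choice of operators matter, and that the VC-dimension of the joins cannot explain Theorem 2.

**Lemma 7.** *Let $0<\varepsilon\le1/6$. Each of the following holds for a suitable table.*

1. *If a sample of $s$ equally weighted tuples, with repetitions allowed, estimates $\mathcal C_u$ within $\varepsilon$, then $s\ge u/(6\varepsilon)$.*
2. *If selections may use $\ne$, or an OR of two comparisons, then additive error $\varepsilon$ requires $\lfloor u/(2\varepsilon)\rfloor$ tuples, even with weights.*
3. *The outputs of comparison queries with $u$ occurrences form a family of VC-dimension at least $\lfloor u/2\rfloor\lceil u/2\rceil m^2$.*

*Proof.* (1) Take one column $A$ with $N\ge u/\varepsilon$ tuples, all of distinct values. Let $a$ be the largest sampled value. The queries $\bigwedge_{i\le u}(x_i.A\le a)$ and $\bigwedge_{i\le u}(x_i.A<a)$ differ in selectivity by at most $u/N\le\varepsilon$. Their estimates are 1 and at most $e^{-u/s}$. Thus $1-e^{-u/s}\le3\varepsilon\le1/2$, which implies $u/s\le6\varepsilon$.

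(2) Take $N=\lfloor u/(2\varepsilon)\rfloor$ tuples with distinct values. If the value $a$ is not sampled, the query $\bigwedge_{i\le u}(x_i.A\ne a)$ has estimate 1. Its selectivity is $(1-1/N)^u\le e^{-2\varepsilon}<1-\varepsilon$. Each clause can also be written as $x_i.A<a$ OR $x_i.A>a$.

(3) Take $T=\{0,1,2,3\}^m$ and divide the occurrences into two halves. Let $A$ be a column of an occurrence in the first half, and $B$ a column of an occurrence in the second. Define a point $x^{A,B}$ with value 2 in $A$, 0 elsewhere in the first half, 1 in $B$, and 3 elsewhere in the second half. Among these points, the clause $A\le B$ rejects only $x^{A,B}$. So conjunctions of such clauses shatter them. ∎

## 7 Conclusions

A table can be summarized for joins without knowing what it will be joined to. For comparison queries, it is necessary and sufficient to approximate the rejected fractions of its own selections in relative terms, down to scale $1/u$. This takes $\Theta(m\varepsilon^{-2}\log u)$ tuples in the worst case when $m\ge\varepsilon^{-\alpha}$, although the VC-dimension of the queries can be $\Omega(u^2m^2)$.

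We have not determined the optimal dependence on $\varepsilon$ when the number of columns is fixed, or whether the optimal size can be reached in near-linear time. The results are theoretical: the constants are not optimized, and Algorithm 1 has not been evaluated experimentally.
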